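# The Price of Continuity in Proportionally Representative Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz, Lee, Morota Chu and Vollen showed that $k$ centers satisfying *proportionally representative fairness* (PRF) and 3-approximate *proportional fairness* (PF) can always be found efficiently. We prove that such centers cannot be chosen as a continuous function of the data. In Euclidean space of dimension $d$, every continuous rule loses a factor $\Omega(\min\{k,d\})$ on both axioms, and exact PRF is impossible already for four centers in $\mathbb R^5$. The bound assumes no anonymity or other symmetry, and in high dimension it survives any number of extra centers. We match it for $d>k$ with an efficient $O(k)$-Lipschitz rule that approximates both axioms within $O(k)$ in every normed space. This Lipschitz constant has the best possible order even in the plane.

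## 1 Introduction

Clustering algorithms increasingly decide where facilities are built and which opinions stand for a population. Such decisions should be fair to the people in the data. They should also be stable, since locations and opinions are measured with error. At a minimum, a vanishing change in the data should cause a vanishing change in the outcome.

We study unconstrained centroid clustering. There are $n$ agents with a *profile* of locations $x=(x_1,\dots,x_n)$ in a normed space, and an integer $k$ with $2\le k<n$. An *outcome* is a multiset of $k$ points of the space, called centers. A *rule* maps each profile to an outcome. We write $q=n/k$, and $\mathbb R^d$ always carries the Euclidean norm.

Aziz et al. [1] introduced PRF, under which every group of $\ell q$ agents receives $\ell$ centers at a distance no greater than the group's diameter. Their Spatial Expanding Approval Rule (SEAR) satisfies PRF and 3-approximate PF. They point to robustness against outliers and rescaling as virtues of PRF, and they ask which further axioms refinements of SEAR can meet. We consider robustness against measurement error. *Can a proportionally representative outcome depend continuously on the data? If not, how much fairness does continuity cost?*

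**Contributions.** Our main result, Theorem 1, is a lower bound of $\Omega(\min\{k,d\})$ on the PRF and PF factors of every continuous rule on $\mathbb R^d$. For $k\ge4$ and $d\ge5$, no continuous rule satisfies PRF once $n$ is large. The rule may use the agents' names, the coordinate system and unlimited computation, and it may place centers anywhere. In high dimension, extra centers do not help (Proposition 3).

We then give a $16k$-Lipschitz rule that satisfies $4k$-approximate PRF and $8k$-approximate PF (Theorem 2). The price of continuity is therefore $\Theta(k)$ when $d>k$. Finally, we show that a Lipschitz constant of order $k$ is necessary already in the plane, even under a minimal fairness requirement (Theorem 3). Table 1 summarizes the results.

| | PRF factor | PF factor | Lipschitz constant |
|---|---|---|---|
| SEAR [1] | $1$ | $3$ | discontinuous |
| Existence results [4, 14] | – | $2$ | no guarantee |
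| **Any continuous rule, $d>k$** | $\ge(1-o(1))\,k/\pi$ | $\ge(2-o(1))\,k/\pi$ | – |
| **Any rule with a finite factor, $d\ge2$** | – | – | $\ge(k-1)/\pi$ |
| **Algorithm 1, any norm** | $4k$ | $8k$ | $16k$ |

*Table 1: Earlier guarantees and the new bounds (bold). Lower bounds are for the worst case over $n$.*

## 2 Related Work

### 2.1 Fair clustering

Chen et al. [3] introduced PF and gave a $(1+\sqrt2)$-approximation. Micha and Shah [14] obtained the factor 2 in unconstrained Euclidean space, and exact PF on the line and on trees. Kellerhals and Peters [13] related PRF to PF, individual fairness and multi-winner voting. Most recently, Cookson, Deltl and Oh proved that the factor 2 is achievable in any metric space where the agents' locations are feasible centers [4]. They also gave a lower bound of 2.1508 without that assumption [5].

These results treat each profile separately, and all their PF factors are constants. We know of no earlier bound for continuous rules under PRF or PF.

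### 2.2 Comparison with stability results elsewhere

The closest work concerns $k$-center clustering of moving points. For $k\ge3$, centers of bounded speed guarantee no finite approximation, whereas an algorithm that follows a given trajectory continuously achieves the factor 2. See Hoog v.d. et al. [12], who attribute the first result to Durocher. Proportional fairness behaves differently. It ignores small groups, and bounded speed turns out to be compatible with a finite factor.

Topological obstructions to continuous aggregation go back to Eckmann [9] and Chichilnisky [6]. Section 6 adapts their degree argument. Dym, Lawrence and Siegel [8] show that a point cloud cannot be assigned a canonical rotation continuously. Theorem 1 is similar in spirit, but our rules need not respect any symmetry. Its topological ingredient is a Borsuk–Ulam theorem for Stiefel manifolds of a standard kind [11]. The new step is a family of profiles that forces symmetry on an arbitrary rule.

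Algorithm 1 uses a density-based linkage hierarchy in the style of DBSCAN [10] and robust single linkage [2]. The stability of single linkage is due to Carlsson and Mémoli [7], and bottom-up counting appears in the tree algorithm of [14]. Our addition is a way to turn the hierarchy into centers that move at bounded speed.

## 3 Towards a Stable and Representative Rule

Write $\operatorname{diam}(S)$ for the largest distance between two agents of $S$. Centers are counted with multiplicity.

**Definition 1 ($\alpha$-PRF).** An outcome satisfies $\alpha$-PRF if, for every positive integer $\ell$ and every group $S$ with $|S|\ge\ell q$, at least $\ell$ centers each lie within distance $\alpha\operatorname{diam}(S)$ of some member of $S$.

The case $\alpha=1$ is the unconstrained PRF axiom of [1].

**Definition 2 ($\rho$-PF [3]).** An outcome satisfies $\rho$-PF if, for every group $S$ with $|S|\ge\lceil q\rceil$ and every point $c$, some $i\in S$ has a center within distance $\rho\|x_i-c\|$.

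*Unanimous proportionality* (UP) [1] requires $\ell$ centers at any location shared by $\ell\lceil q\rceil$ agents. We will use its simplest case:

> **(U)** If $\lceil q\rceil$ agents share a location, then a center is placed there.

Both $\alpha$-PRF and $\rho$-PF imply (U), whatever the finite factor.

**Definition 3 (Stability).** The distance between profiles $x,x'$ is $\max_i\|x_i-x'_i\|$. The distance between outcomes is the least $\delta$ for which their centers can be matched one-to-one at distance at most $\delta$. A rule is *continuous*, or *$L$-Lipschitz*, with respect to these distances.

Stability is closely tied to PRF, as the next observation shows.

**Proposition 1.** If $k$ divides $n$, every $L$-Lipschitz rule that satisfies UP also satisfies $L$-PRF.

*Proof.* Let $|S|\ge\ell q$, and move all of $S$ to the location of one member. UP places $\ell$ centers there. Undoing the move displaces them by at most $L\operatorname{diam}(S)$. ∎

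**Example 1.** Take three agents near the vertices of an equilateral triangle, and ask for a single center. SEAR selects the agent opposite the longest side, so it is discontinuous. The mean of the three locations, however, is continuous and satisfies PRF. Thus a jump of SEAR need not be forced by the axiom.

On the line, jumps can always be avoided by using evenly spaced ranks, as in [14].

**Proposition 2.** On $\mathbb R$, the rule that selects the locations of ranks $\lceil q\rceil,\lceil2q\rceil,\dots,\lceil kq\rceil$ is 1-Lipschitz and satisfies PRF.

*Proof.* Order statistics are 1-Lipschitz. Let $|S|\ge\ell q$. The ranks of the agents in the interval spanned by $S$ are the integers in some $(a,b]$, where $a,b$ are integers and $b-a\ge\ell q$. This interval contains at least $\ell$ multiples of $q$, and also their ceilings. So $\ell$ centers lie in the interval spanned by $S$. ∎

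**Example 2.** Spread the agents evenly over the vertices of a regular $p$-gon of circumradius 1 in the plane, where $p$ is a prime with $k<p<2k$. Two adjacent vertices hold more than $q$ agents and are at distance $2\sin(\pi/p)$. A rotation-invariant outcome must put every center at the origin, since all other orbits have $p>k$ points. Its PRF factor is therefore $\Omega(k)$.

A rule can escape Example 2 by favoring a coordinate direction, or the vertex of agent 1. We next show that in high dimension no such choice can be made continuously.

## 4 Fairness for Continuous Rules

**Theorem 1.** Suppose $m=\min\{k,d-1\}\ge3$ and $n\ge8k^4$. Let $p$ be the largest prime below $2m$, and let $F$ be a continuous rule on $\mathbb R^d$.

1. If $F$ satisfies $\alpha$-PRF, then $\alpha\ge\dfrac1{2\sin(\pi/p)}$.
2. If $F$ satisfies $\rho$-PF, then $\rho\ge\dfrac1{\sin(\pi/p)}$.

Bertrand's postulate gives $p>m$, so $\alpha>m/(2\pi)$ and $\rho>m/\pi$. The prime number theorem gives $p=(2-o(1))m$, which yields the bounds in Table 1. The cases $p=7$ and $p=11$ give the following.

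**Corollary 1.** Let $n\ge8k^4$. For $k\ge4$ and $d\ge5$, no continuous rule satisfies $1.15$-PRF, and none satisfies $2.3$-PF. For $k\ge6$ and $d\ge7$, none satisfies $3.5$-PF.

Thus each of the two guarantees of SEAR is, on its own, incompatible with continuity.

The proof turns the polygon of Example 2 through all its positions in space. Fix an odd prime $p$ and an integer $s\ge1$. Put $\zeta=e^{2\pi\mathrm i/p}$ and
$$E=\{u+\mathrm iv:\ u,v\in\mathbb R^{s+2}\text{ orthonormal}\}\subset\mathbb C^{s+2}.$$
The set $E$ is compact and closed under multiplication by unit complex numbers. Each $z=u+\mathrm iv\in E$ determines a regular polygon and a projection onto its plane:
$$P_j(z)=\operatorname{Re}(\zeta^{-j}z)\quad(j\in\mathbb Z_p),\qquad \operatorname{pr}_z(c)=\langle c,u\rangle+\mathrm i\langle c,v\rangle\in\mathbb C.$$
The map $\operatorname{pr}_z$ does not increase distances, and
$$\operatorname{pr}_z(P_j(z))=\zeta^j,\qquad P_j(\zeta z)=P_{j-1}(z),\qquad \operatorname{pr}_{\zeta z}=\zeta\operatorname{pr}_z.\tag{1}$$

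We need two lemmas. The first seats named agents on the polygon without revealing which vertex is $P_0$. It does so by letting a bounded number of agents leave the vertices.

**Lemma 1.** For every positive integer $B$ there is a continuous map $x:E\to(\mathbb R^{s+2})^{pB}$ such that, for all $z\in E$:

- $x(\zeta z)=x(z)$, agent by agent;
- every vertex $P_j(z)$ hosts at least $B-p(s+1)$ agents.

*Proof.* Put $T=p(s+1)$. We may assume $B>T$, since otherwise a constant map works. For $b=1,\dots,B$ let $\xi_b=(1,b,\dots,b^{s+1})$. A nonzero polynomial of degree at most $s+1$ has at most $s+1$ roots. Hence a nonzero vector is orthogonal to at most $s+1$ of the $\xi_b$.

Let $\gamma_b(z)\ge0$ be the difference between the two largest entries of the list $(\langle\xi_b,P_j(z)\rangle)_{j\in\mathbb Z_p}$. This function is continuous, and $\gamma_b(\zeta z)=\gamma_b(z)$ by (1).

If $\gamma_b(z)=0$, then $\langle\xi_b,\cdot\rangle$ attains its maximum over the polygon along a whole edge, so $\xi_b$ is orthogonal to that edge. There are $p$ edges, so for each $z$ at most $T$ of the numbers $\gamma_b(z)$ vanish. The $(T+1)$-st smallest of them is therefore a positive continuous function on $E$. By compactness it is at least some $\eta>0$.

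When $\gamma_b(z)>0$, let $j_b(z)$ be the unique maximizing index. Name the agents $(b,j)$, with $1\le b\le B$ and $j\in\mathbb Z_p$, and set
$$x_{b,j}(z)=\min\{1,\gamma_b(z)/\eta\}\;P_{j_b(z)+j}(z).$$
When $\gamma_b(z)=0$, set $x_{b,j}(z)=0$.

The index $j_b$ is locally constant where $\gamma_b>0$, and $\|x_{b,j}\|\le\gamma_b/\eta$ everywhere. So $x$ is continuous. By (1), $j_b(\zeta z)=j_b(z)+1$, and hence $x_{b,j}(\zeta z)=x_{b,j}(z)$. Finally, at least $B-T$ indices $b$ satisfy $\gamma_b(z)\ge\eta$, and each of them puts one agent on every vertex. ∎

The second lemma is the Borsuk–Ulam statement. We claim no novelty for it, and derive the exact form we need from three classical facts (see [15] for the first two).

- **(a)** The Euler class of a sum of complex line bundles is the product of their first Chern classes. It commutes with pullback, and it vanishes if the bundle has a nowhere-zero section.
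- **(b)** For an oriented circle bundle $\varphi:E'\to Q$ with Euler class $e$, the kernel of $\varphi^*$ on $H^*(Q;\mathbb F_p)$ consists of the multiples of $e$. This is the Gysin sequence.
- **(c)** If $Q\subset\mathbb{CP}^{s+1}$ is a smooth quadric with hyperplane class $h$, then $h^s$ evaluates on $[Q]$ to the degree of $Q$, which is 2.

**Lemma 2.** Let $a_1,\dots,a_s$ be integers not divisible by $p$. If $f:E\to\mathbb C^s$ is continuous and $f_j(\zeta z)=\zeta^{a_j}f_j(z)$ for all $j$ and $z$, then $f$ has a zero.

*Proof.* A vector $z$ lies in $E$ exactly when $\sum_t z_t^2=0$ and $\sum_t|z_t|^2=2$. So $Q=E/S^1$ is a smooth quadric in $\mathbb{CP}^{s+1}$. Let $\Lambda$ be its hyperplane bundle and $h=c_1(\Lambda)$. Since $p$ is odd, (c) gives $h^s\ne0$ in $H^{2s}(Q;\mathbb F_p)$.

Let $E'=E/\langle\zeta\rangle$. The projection $\varphi:E'\to Q$ is the circle bundle of $\Lambda^{-p}$. Its Euler class $-ph$ vanishes modulo $p$, so $\varphi^*$ is injective by (b).

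Sections of $\varphi^*\Lambda^a$ are the continuous functions $g:E\to\mathbb C$ with $g(\zeta z)=\zeta^ag(z)$. Thus $f$ is a section of $\varphi^*(\Lambda^{a_1}\oplus\dots\oplus\Lambda^{a_s})$. The Euler class of this bundle is $a_1\cdots a_s\,\varphi^*(h^s)$, which is nonzero modulo $p$. By (a), $f$ has a zero. ∎

*Proof of Theorem 1.* In both cases $F$ satisfies (U). Note that $m<p<2m$ and $p\ge5$. Take $s=m-1$, and regard $\mathbb R^{s+2}=\mathbb R^{m+1}$ as a subspace of $\mathbb R^d$. The formula for $\operatorname{pr}_z$ applies on all of $\mathbb R^d$.

*The profiles.* Fix $k-m$ distinct points of norm at least 2, called anchors, and put $\lceil q\rceil$ agents on each. This leaves $n'\ge mq-k$ agents. With $B=\lfloor n'/p\rfloor$, place $pB$ of them by Lemma 1 and the rest at the origin. We obtain a continuous family of profiles $x(z)$ with $x(\zeta z)=x(z)$.

Since $2m\ge p+1$, the number of agents on any two adjacent vertices is at least
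$$2(B-pm)\ \ge\ \frac{2(mq-k)}p-2-2pm\ \ge\ q+\frac{q-2k-2p-2p^2m}{p}\ \ge\ q.\tag{2}$$
The last step uses $p\le2k-1$ and $m\le k$, which give $2k+2p+2p^2m\le8k^3\le q$.

*The centers.* By (U), the outcome $F(x(z))$ contains every anchor. Remove one copy of each, and let $c_1,\dots,c_m$ be the remaining centers. Define
$$\Phi_z(w)=\prod_{t=1}^m\bigl(w-\operatorname{pr}_z(c_t)\bigr)=w^m+f_1(z)w^{m-1}+\dots+f_m(z).$$
The same product over all $k$ centers has coefficients continuous in $z$, because $F$ is continuous. So does the product over the anchors. Division by a monic polynomial preserves continuity of coefficients, so each $f_j$ is continuous.

The profiles at $z$ and $\zeta z$ are identical, and so are their outcomes. By (1), the roots of $\Phi_{\zeta z}$ are those of $\Phi_z$ multiplied by $\zeta$. Hence $f_j(\zeta z)=\zeta^jf_j(z)$.

None of $2,\dots,m$ is divisible by $p$. By Lemma 2, some $z$ satisfies $f_2(z)=\dots=f_m(z)=0$. For this $z$ we have $\Phi_z(w)=w^{m-1}(w-w_0)$ for some $w_0\in\mathbb C$. So every $c_t$ projects to $0$ or to $w_0$.

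*The neglected group.* The set $\{w:\operatorname{Re}(w\overline{w_0})\le0\}$ contains a closed half of the unit circle. Since $p\ge5$, it contains two consecutive roots $\zeta^j,\zeta^{j+1}$. Both are at distance at least 1 from $0$ and from $w_0$. Projection does not increase distances, so $P_j(z)$ and $P_{j+1}(z)$ are at distance at least 1 from every $c_t$. They are also at distance at least 1 from every anchor.

Let $S$ be the agents on these two vertices. Then $|S|\ge q$ by (2), and $\operatorname{diam}(S)=2\sin(\pi/p)$. So $\alpha$-PRF requires $2\alpha\sin(\pi/p)\ge1$. The midpoint of the edge is at distance $\sin(\pi/p)$ from every member of $S$, so $\rho$-PF requires $\rho\sin(\pi/p)\ge1$. ∎

One might hope to restore continuity by opening spare centers. In high dimension this fails, however many are allowed.

**Proposition 3.** Let $K\ge k$ and $d\ge K+2$, and let $n$ be sufficiently large in terms of $K$. Consider a continuous rule on $\mathbb R^d$ that returns $K$ centers, while entitlements are still computed from $q=n/k$. If it satisfies $\alpha$-PRF, then $\alpha\ge1/(2\sin(\pi/k))$. If it satisfies $\rho$-PF, then $\rho\ge1/\sin(\pi/k)$.

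*Proof.* Take a prime $p$ with $K<p<2K$, and put $s=K$ and $B=\lfloor n/p\rfloor$. Build the profiles as above, without anchors, and form $\Phi_z$ from all $K$ centers. Lemma 2 gives a $z$ at which all $K$ lower coefficients of $\Phi_z$ vanish. Every center then projects to 0, so it is at distance at least 1 from every vertex.

Let $h=\lfloor p/k\rfloor$. Any $h+1$ consecutive vertices host at least $(h+1)(B-p(K+1))$ agents. This is at least $n/k$ for large $n$, because $(h+1)/p>1/k$. These vertices lie on an arc of angle at most $2\pi/k\le\pi$, and hence in a ball of radius $\sin(\pi/k)$. Both bounds follow as before. ∎

## 5 A Stable Rule for Every Normed Space

We now match Theorem 1 for $d>k$. The rule links agents at growing scales, but only through dense regions. A connected group earns one center for every $q$ agents it contains. Each center starts at the mean of the group that earned it. Later mergers pull on it with a strength that decays with their scale.

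Let $r_i$ be the smallest radius for which the closed ball around $x_i$ contains at least $q$ agents. For $i\neq j$, define the *link value*
$$\lambda_{ij}=\max\bigl\{\|x_i-x_j\|,\ \min\{r_i,r_j\}\bigr\}.$$
Write $\mu(C)$ for the mean location of a group $C$.

> **Algorithm 1: Damped Linkage**
>
> 1. Let $t_1<\dots<t_M$ be the distinct link values. Let $G_b$ be the graph on the agents with edges $\{ij:\lambda_{ij}\le t_b\}$, and let $G_0$ have no edges.
> 2. For each $a=1,\dots,M$ and each component $C$ of $G_a$:
>    - Put $\nu=\lfloor|C|/q\rfloor-\sum_A\lfloor|A|/q\rfloor$, where $A$ ranges over the components of $G_{a-1}$ inside $C$.
>    - For $b\ge a$, let $C_b$ be the component of $G_b$ containing $C$.
>    - Output $\nu$ copies of the point
> $$\mu(C_a)+\sum_{b>a}\frac{t_a}{t_b}\bigl(\mu(C_b)-\mu(C_{b-1})\bigr).\tag{3}$$

Each $\nu$ is nonnegative. The counts telescope, so by step $b$ a component $C$ of $G_b$ and its subgroups have earned exactly $\lfloor|C|/q\rfloor$ centers. The coefficients $t_a/t_b$ lie in $[0,1]$ and are nonincreasing in $b$. Hence (3), truncated after any index $b$, is a convex combination of $\mu(C_a),\dots,\mu(C_b)$.

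**Theorem 2.** In every normed space, Algorithm 1 returns $k$ centers using polynomially many distance evaluations and arithmetic operations. It is $16k$-Lipschitz, and it satisfies UP, $4k$-PRF and $8k$-PF.

The proof uses three lemmas. The first says that a long component must be heavy.

**Lemma 3.** If $C$ is a component of $G_b$, with $b\ge1$, and $\emptyset\ne A\subseteq C$, then
$$\operatorname{diam}(C)\le\frac{4t_b|C|}{q},\qquad\|\mu(C)-\mu(A)\|\le\frac{4t_b(|C|-|A|)}q.$$

*Proof.* Join two agents of $C$ by a path $v_0,\dots,v_h$ with the fewest edges. Each edge has length at most $t_b$ and has an endpoint $i$ with $r_i\le t_b$. Such an endpoint is adjacent to every other agent within distance $t_b$. Its closed neighborhood therefore contains at least $q$ agents of $C$.

Choose such an endpoint from each of the $\lceil h/4\rceil$ edges $v_0v_1,\ v_4v_5,\dots$. The chosen agents are at graph distance at least 3 from one another, so their closed neighborhoods are disjoint. Thus $h\le4|C|/q$, which proves the first bound.

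The second bound is trivial for $A=C$. Otherwise it follows from the first and the identity
$$\mu(C)-\mu(A)=\frac{|C|-|A|}{|C|}\bigl(\mu(C\setminus A)-\mu(A)\bigr).\qquad∎$$

**Lemma 4.** If $|S|\ge\ell q$, then at least $\ell$ centers lie within $4k\operatorname{diam}(S)$ of every member of $S$.

*Proof.* Let $y=\operatorname{diam}(S)$, and note that $|S|\ge2$. Every $i\in S$ has $r_i\le y$, so all link values inside $S$ are at most $y$. Let $b^*$ be the largest index with $t_{b^*}\le y$. Then $S$ lies in one component $C$ of $G_{b^*}$. By step $b^*$, the subgroups of $C$ (including $C$) have earned at least $\ell$ centers.

Consider one of these centers, earned at step $a\le b^*$. The sum (3), truncated after $b^*$, lies in the convex hull of $C$. By Lemma 3 it is within $4y|C|/q$ of every member of $S$. Again by Lemma 3, the remaining terms have total norm at most
$$\sum_{b>b^*}\frac{4t_a(|C_b|-|C_{b-1}|)}q\le\frac{4y(n-|C|)}q.$$
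The two bounds add up to $4ky$. ∎

**Lemma 5.** Algorithm 1 is $16k$-Lipschitz.

*Proof.* Say that two profiles have the same *type* if their link values order the pairs of agents in the same way, including ties. There are finitely many types.

*Profiles of the same type.* Let $x,x'$ have the same type and be at distance $\varepsilon$. They give the same graphs and multiplicities, so their centers correspond. Each pairwise distance changes by at most $2\varepsilon$. So does each $r_i$, each link value, and hence each $t_b$.

Fix a center earned at step $a$. For $b>a$, write $\theta_b=t_a/t_b$ and $\theta'_b=t'_a/t'_b$. Then
$$t_b\,|\theta_b-\theta'_b|=\bigl|(t_a-t'_a)+\theta'_b(t'_b-t_b)\bigr|\le4\varepsilon.$$
First replace $\theta$ by $\theta'$ in (3), keeping the locations $x$. By Lemma 3, and since $|C_a|\ge q$, the center moves by at most
$$\sum_{b>a}\frac{16\varepsilon(|C_b|-|C_{b-1}|)}q\le16(k-1)\varepsilon.$$
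Then replace $x$ by $x'$. The center is now a fixed convex combination of the locations, so it moves by at most $\varepsilon$. The total is at most $16k\varepsilon$.

*Continuity.* Fix a linear order $\sigma$ of the pairs. Let $R_\sigma$ be the closed set of profiles whose link values are nondecreasing along $\sigma$. On $R_\sigma$, run the algorithm by inserting one pair per step in the order $\sigma$. Let $t_b$ now be the link value of the $b$-th pair, and read $0/0$ as 1.

This gives the same outcome. Indeed, $t_a/t_b$ is constant along each run of equal link values, and it equals 1 on the run containing $a$. So within each run the differences in (3) telescope, as do the multiplicities.

In this form, the components and multiplicities depend only on $\sigma$. Each term of (3) is continuous at profiles with $t_b>0$. At a profile with $t_b=0$, all agents of $C_b$ coincide. The difference of means then vanishes while its coefficient stays in $[0,1]$, so the term is continuous there too. The rule is thus continuous on each $R_\sigma$. These finitely many closed sets cover all profiles, so the rule is continuous.

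*Arbitrary profiles.* Join $x$ to $x'$ by a line segment, parametrized by $\tau\in[0,1]$, and partition $[0,1]$ by type. By the two previous steps, the Lipschitz bound holds on the closure of each part.

Start from $\tau_0=0$. If $\tau_j<1$, some part accumulates at $\tau_j$ from the right. Let $\tau_{j+1}$ be the maximum of its closure. No part is used twice, so the sequence reaches 1. Adding the bounds between consecutive $\tau_j$ proves the lemma. ∎

*Proof of Theorem 2.* The graph $G_M$ is complete, so the algorithm returns $\lfloor n/q\rfloor=k$ centers. There are fewer than $n^2$ graphs, which gives the bound on operations. Lemma 5 gives the Lipschitz constant. Lemma 4 gives $4k$-PRF, and its case $\operatorname{diam}(S)=0$ gives UP.

For PF, fix a group $S$ with $|S|\ge q$ and a point $c$. Let $i\in S$ be farthest from $c$. Then $\operatorname{diam}(S)\le2\|x_i-c\|$, so Lemma 4 places a center within $8k\|x_i-c\|$ of $x_i$. ∎

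## 6 Lipschitz Stability and Fairness

Accepting a worse fairness factor cannot improve the order of the Lipschitz constant in Theorem 2. In contrast with Proposition 2, this is so as soon as there are two dimensions.

**Theorem 3.** Suppose that $k$ divides $n$ and $d\ge2$. Every $L$-Lipschitz rule on $\mathbb R^d$ that satisfies (U) has $L\ge(k-1)/\pi$.

*Proof.* Here $q\ge2$ is an integer. Call a profile *pinned* if it splits into $k$ groups of $q$ co-located agents. When the $k$ locations are distinct, (U) forces them to be the outcome. By continuity the same holds, with multiplicity, for every pinned profile.

Identify a coordinate plane with $\mathbb C$, and take the sites $\omega_j=e^{2\pi\mathrm ij/(k-1)}$ for $j=0,\dots,k-2$. Put $q-1$ agents at $\omega_0$ and $q$ agents at every other site. The remaining $q+1$ agents are *mobile*, and may stand anywhere on the unit circle.

Every such profile is within $\pi/(k-1)$ of a pinned profile on the circle. To see this, sort all agents by their argument in $[0,2\pi)$ and cut the list into consecutive groups of $q$. No site $\omega_j$ with $j\ge1$ has its argument strictly between those of two members of a group, since that group would also contain the site's $q$ agents. So each group lies on an arc of angle $2\pi/(k-1)$, and we move it to the midpoint of that arc.

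Suppose $L<(k-1)/\pi$. Then every center is always at distance less than 1 from the unit circle, so its projection to $\mathbb C$ is nonzero. The product of the $k$ projections is a continuous function of the mobile agents' positions,
$$g:(S^1)^{q+1}\to\mathbb C\setminus\{0\}.$$
Let $\delta_i\in\mathbb Z$ be the winding number of $g$ when mobile agent $i$ goes once around the circle and the others stand still. By homotopy, it does not depend on where they stand.

Now hold mobile agent $i$ at $\omega_0$, and move the other $q$ mobile agents around the circle together. The profile stays pinned. One center travels with them and the others stay at the sites, so $g$ winds once. Hence $\sum_{j\ne i}\delta_j=1$ for each of the $q+1$ mobile agents $i$. Adding these equations gives $q\sum_j\delta_j=q+1$, which is impossible for $q\ge2$. ∎

## 7 Discussion

Every profile admits a PRF outcome, yet for $k\ge4$, $d\ge5$ and large $n$ these outcomes cannot be assembled into a continuous rule. No reweighting, tie-breaking or smoothing of SEAR can change this. For $d>k$, the best PRF and PF factors of a continuous rule are $\Theta(k)$. One efficient rule attains both, together with the optimal order of the Lipschitz constant.

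Our fairness bounds do not match when $d$ is much smaller than $k$. We do not know whether a continuous rule can achieve a factor that depends only on $d$. We also leave open whether exact PRF is compatible with continuity in dimensions two to four, and the leading constant for PRF, which lies between $1/\pi$ and 4.

The lower bounds concern deterministic rules that see only the current profile. It would be interesting to determine the cost of stability for lotteries over outcomes, and for algorithms that remember their previous centers.
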